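# The Optimal Trade-off between Cooperation Gain and Differential Privacy in Linear Multitask Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much an agent in a linear multitask network can gain from cooperation when all transmissions are ε-differentially private with respect to each agent's whole data record. For a constraint that couples $g$ agents, the best fraction of the non-private reduction in mean-square deviation is $\lambda^{2(g-1)}$ up to absolute constants, where $\lambda=\cos\beta$ and $\tan\beta-\beta=\pi/(e^\epsilon-1)$. This holds for every $g$ and $\epsilon$, over all interactive protocols. Among one-round protocols, adding noise on a circle is exactly optimal. In an arbitrary network, the same exponent holds with $g$ the size of the shortest linear relation involving the agent. When the shortest relations are simple and disjoint and $g\ge3$, we also find the exact high-privacy constant. Finally, we obtain the minimax rate for a large dense network.

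**Index Terms.** Distributed strategies, multitask networks, local differential privacy, cooperation gain, minimax estimation.

## I. Introduction

In a linear multitask network, each agent estimates its own parameter vector, and these vectors satisfy known linear equations. Agents lower their mean-square deviation (MSD) by exchanging estimates and projecting them onto the constraints [2]. The exchange also exposes their tasks. Wang, Tay, Wei and Wang [1] therefore asked for the optimal trade-off between MSD and privacy. Their adapt-then-project (ATP) strategy adds noise to each transmitted estimate, with a power that keeps a task from being inferred accurately from a single message.

That formulation optimizes within one family of strategies, and it does not cover a neighbor who stores messages and averages out the noise. Masking schemes [3], [4] preserve accuracy, but they need confidential links. Local differential privacy needs no such links and covers the whole transcript. It was set aside in [1] because of its cost in accuracy. To our knowledge, that cost has not been determined for linear multitask networks.

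For independent data, local privacy typically multiplies the effective sample size by $\epsilon^2$ [5]–[7]. Interaction can change the answer drastically in some problems [8], although it is useless when each party holds one bit [9]. For dependent data, Amorino and Gloter [10] found products of privacy levels in the rates for joint moments and densities. Issartel, Ly and Roueff [11] proved an $\epsilon^4$ cost for Gaussian time series under sequential interaction. Private multitask learning is studied under other task models in [14], [15]. None of these works treats unbounded tasks coupled by linear equations, where it is not evident that a private message can help at all.

Our objective is the optimal trade-off over all protocols. The main results are as follows.

1. For one constraint on $g$ agents, the optimal fraction of the non-private gain is $\lambda^{2(g-1)}$ within absolute constants, uniformly in $g$ and $\epsilon$. For one-round protocols we characterize it exactly (Theorem 1). Cooperation becomes useful at $\epsilon=\frac32\ln g+O(1)$.
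2. In every network, the gain of agent $k$ has order $\lambda^{2(g_k-1)}$, where $g_k$ is the size of the shortest relation involving $k$ (Theorem 2).
3. If the shortest relations are simple and disjoint and $g_k\geq3$, we find the leading constant as $\epsilon\to0$. Interaction does not improve it (Theorem 3).
4. In the network of all pairwise differences of $P$ potentials, the optimal MSD has order $1/(1+P\epsilon^2)$ for $\epsilon\le1$ (Theorem 4).

General contraction bounds do not give these answers. For one-round protocols, the method of [12] with the contraction coefficient of [13] bounds the fraction in item 1 by $\tanh^{2(g-1)}(\epsilon/2)$. This is too large by a factor exponential in $g$, and it places the threshold at $\ln g$.

Several ingredients are known. Computing a sum from modular messages goes back to Körner–Marton coding and its lattice version [16], and modular digits are used for private mean estimation in [17]. Our arc-shaped noise is the circle case of PrivUnit [18], [19]. The expansion over subsets of agents in Section V-C follows an idea of [10], and one Fourier estimate uses Halász's method [20]. The main new steps are a reduction of arbitrary protocols to convolutions on a circle, and the analysis of the resulting extremal problems.

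Section II gives the model and Section III the strategy. Section IV designs the noise, and Section V proves optimality. Section VI treats examples, and Section VII concludes. The longer proofs are in the supplementary material.

*Notations:* $\mathbb T=\mathbb R/2\pi\mathbb Z$. Integrals, densities and convolutions on $\mathbb T$ refer to the uniform probability measure, and $\hat f(l)=\int f(\theta)e^{-\mathrm il\theta}$. We write $K=e^\epsilon-1$ and $h(x)=x^2e^{-x^2}\le 1/e$.

## II. Linear Multitask Networks

There are $N$ agents. Over a finite horizon, agent $k$ observes
$$d_k(i)=u_k^\top(i)w_k+v_k(i),\qquad w_k\in\mathbb R^{M_k}.$$
Its data record is $X_k=\{d_k(i)\}_i$.

**Assumption 1 (Data).** The regressors are known, and $\sum_iu_k(i)u_k^\top(i)$ is positive definite. The noises are independent zero-mean Gaussians with known positive variances.

Let $\psi_k$ be the local least-squares estimate. The errors $e_k=\psi_k-w_k\sim\mathcal N(0,C_k)$ are independent. Put $C=\operatorname{diag}\{C_k\}$.

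**Assumption 2 (Tasks).** The vector $w=\operatorname{col}\{w_k\}$ is an arbitrary solution of a known feasible system $Dw+b=0$.

After a translation we may take $b=0$.

**Assumption 3 (Protocols).** Agents broadcast in finitely many turns, using public randomness and independent private coins. The next speaker is determined by the public history. A message may depend on that history and on the speaker's data and coins.

Grouping the messages by speaker, the transcript $T$ has a density
$$p(t\mid X_1,\dots,X_N)=\prod_{j=1}^Np_j(t\mid X_j)\tag{1}$$
with respect to a fixed measure. The protocol is *ε-private* if
$$p_j(t\mid X_j)\le e^\epsilon p_j(t\mid X_j')\quad\text{for all }j,t,X_j,X_j'.\tag{2}$$
It is *one-round* if no message depends on another agent's message.

Agent $k$ outputs $\hat w_k(X_k,T)$. Its optimal *cooperation gain* is
$$G_k(\epsilon)=\operatorname{Tr}C_k-\inf\ \sup_{w:\,Dw=0}\mathbb E\|\hat w_k-w_k\|^2,$$
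where the infimum is over all ε-private protocols and all estimators.

A *relation* is a vector $a=\operatorname{col}\{a_j\}$ in the row space of $D$, scaled so that $a^\top Ca=1$. We identify $a$ with $-a$. Its *support* is $\{j:a_j\ne0\}$. If the support contains $k$, we say that $a$ *involves* $k$, and we call the other agents in the support its *helpers*.

The residual
$$r=a^\top\psi=a^\top e\sim\mathcal N(0,1)$$
is independent of $e-Car$. Without privacy, projection onto this relation gives the estimate $\psi_k-C_ka_kr$. Its gain is
$$\gamma_k(a)=\|C_ka_k\|^2.$$

Let $g_k$ be the smallest support size of a relation involving $k$. We assume $2\le g_k<\infty$ and write $m=g_k-1$. A relation is *simple* if no other relation is supported inside its support. For scalar tasks, every shortest relation involving $k$ is simple, since a second relation could be used to eliminate a helper.

*Remark 1:* Condition (2) gives inference privacy in the sense of [1] against the entire transcript. Fix a coalition, and replace the data of all other agents in (1) by constants. The density changes by a factor of at most $e^{N\epsilon}$, and the new transcript tells the coalition nothing. So its mean-square error about any task is at least $e^{-N\epsilon}$ times the minimum attainable from its own data.

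## III. Privacy-Preserving Wrapped Projection

Noise on the real line satisfies (2) only after clipping, and a clipped estimate is useless far outside the clipping range. We add the noise on a circle instead. Let $\mathcal Q_\epsilon$ be the set of densities $q$ on $\mathbb T$ with $\sup q\le e^\epsilon\inf q$.

Fix a relation $a$ with helper set $A$ of size $m$, a frequency $\omega>0$, and densities $q_j\in\mathcal Q_\epsilon$. The *wrapped ATP* strategy has three steps.

1. **Adaptation.** Each agent computes $\psi_j$.
2. **Exchange.** Each helper draws $n_j\sim q_j$ and sends $\theta_j=\omega a_j^\top\psi_j+n_j \pmod{2\pi}$.
3. **Projection.** Agent $k$ forms $\Theta=\omega a_k^\top\psi_k+\sum_{j\in A}\theta_j\pmod{2\pi}$ and outputs $\hat w_k=\psi_k-C_ka_k\,\mathbb E[r\mid\Theta]$.

This is a one-round ε-private protocol. Messages can be relayed at no privacy cost. The unknown tasks cancel, because
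$$\Theta=\omega r+\sum_{j\in A}n_j\pmod{2\pi}.$$

For a bounded function $F$ on $\mathbb T$, define
$$N_b(\theta)=\mathbb E[r^bF(\theta-\omega r)],\qquad b=0,1.\tag{3}$$
Since $|\mathbb E[re^{-\mathrm ixr}]|^2=h(x)$, we have
$$\int N_1^2=\sum_{l\ne0}h(l\omega)|\hat F(l)|^2,\qquad |N_1|\le e^{-1/2}\sum_{l\neq0}|\hat F(l)|.\tag{4}$$

If $F=q_1*\dots*q_m$, then $\Theta$ has density $N_0$ and $\mathbb E[r\mid\Theta]=N_1(\Theta)/N_0(\Theta)$. Also, $e_k-C_ka_kr$ is independent of $(r,\Theta)$. The gain of wrapped ATP is therefore exactly $\gamma_k(a)\int N_1^2/N_0$, for every $w$. Define
$$J_m(\epsilon)=\sup\int\frac{N_1^2}{N_0},\qquad \bar J_m(\epsilon)=\sup\ \max_\theta\frac{N_1(\theta)^2}{N_0(\theta)^2},\tag{5}$$
with both suprema over $\omega>0$ and $q_1,\dots,q_m\in\mathcal Q_\epsilon$. Both are finite. In every network,
$$G_k(\epsilon)\ge\gamma_k(a)J_m(\epsilon).\tag{6}$$

## IV. Privacy Noise Design

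### A. Arbitrary Privacy Levels

Let $\beta\in(0,\pi/2)$ solve $\tan\beta-\beta=\pi/K$, and put
$$\lambda=\cos\beta,\qquad q^*(\theta)=\frac{\pi\,(1+K\mathbf 1\{|\theta|<\beta\})}{\pi+K\beta}.$$
Then $\hat q^*(l)=\sin(l\beta)/(l\tan\beta)$ for $l\neq0$. In particular, $\hat q^*(1)=\lambda$ and $\hat q^*(2)=\lambda^2$. Moreover,
$$\lambda\sim\epsilon/\pi\quad(\epsilon\to0),\qquad \ln\lambda^{-2}\sim(3\pi e^{-\epsilon})^{2/3}\quad(\epsilon\to\infty).\tag{7}$$

**Lemma 1.** *Every $q\in\mathcal Q_\epsilon$ satisfies $|\hat q(l)|\le\lambda$ for $l\ne0$. There is $\lambda'<\lambda$, depending only on $\epsilon$, such that $|\hat q(l)|>\lambda'$ for at most one $l\ge1$.*

*Proof.* Write $q=c(1+Ku)$, where $c=\inf q\ge e^{-\epsilon}$ and $0\le u\le1$. Choose $\phi=l\theta-\theta_0$ so that $|\hat q(l)|=\int q\cos\phi$, and let $u^*=\mathbf 1\{\cos\phi>\lambda\}$. The equation for $\beta$ says that $\int(1+Ku^*)(\cos\phi-\lambda)=0$. Hence
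$$|\hat q(l)|-\lambda=-cK\int|u-u^*|\,|\cos\phi-\lambda|\le0.$$

The law of $\cos\phi$ has no atoms and does not depend on $l$ or $\theta_0$. So if $|\hat q(l)|$ is close to $\lambda$, then $u$ is close to $u^*$ in $L^1$, and $q$ is close to $q^*(\phi)$, uniformly in $l$. The other positive-frequency coefficients of $q^*(\phi)$ have modulus at most $\max_{n\ge2}|\hat q^*(n)|<\lambda$. ∎

**Proposition 1.** *There is an absolute constant $C_0$ such that, for all $m\geq1$ and $\epsilon>0$,*
$$J_m\ge\sup_{\omega>0}\frac{2h(\omega)\lambda^{2m}}{1-e^{-2\omega^2}\lambda^{2m}}\ge\frac2e\lambda^{2m},\qquad \min\{1,\bar J_m\}\le C_0\lambda^{2m}.\tag{8}$$
*For fixed $\epsilon$ and $m\to\infty$,*
$$J_m=(2/e+o(1))\lambda^{2m},\qquad \bar J_m\le(4/e+o(1))\lambda^{2m}.\tag{9}$$

*Proof.* See Section 1 of the supplementary material. ∎

### B. The High-Privacy Limit

As $\epsilon\to0$, the arc becomes a half circle. Define
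$$\kappa_m=\max_{\omega>0}\ 2\sum_{n=1,3,5,\dots}\frac{h(n\omega)}{n^{2m}}.$$
For every $m\ge2$, $\kappa_m\approx0.7358$, slightly above $2/e$.

**Lemma 2.** *Let $f_1,\dots,f_m:\mathbb T\to[-1,1]$, $F=f_1*\dots*f_m$ and $\omega>0$. If $m\ge2$, then*
$$\int N_1^2\le(2/\pi)^{2m}\kappa_m.$$
*Equality holds for $f_j=\operatorname{sgn}\cos$ at the maximizing frequency. If $m=1$, then $\int N_1^2\le1/e$.*

*Proof.* See Section 2 of the supplementary material. ∎

## V. Performance Analysis

### A. Reduction to the Circle

An agent's least-squares residuals are independent of $\psi_j$, and their law does not depend on $w$. Averaging over them, we may regard $p_j$ as a function of $\psi_j$. Agent $k$ loses nothing by this, because $p_k$ cancels in Bayes' rule.

Let $P_0$ be the law of $T$ when $\psi=0$, and set $\ell_j(t,\psi_j)=p_j(t\mid\psi_j)/p_j(t\mid0)$. For every set $S$ of agents and every $\psi$,
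$$e^{-\epsilon}\le\ell_j\le e^\epsilon,\qquad \sup_{\psi_j}\ell_j\le e^\epsilon\inf_{\psi_j}\ell_j,\qquad\int\prod_{j\in S}\ell_j\,dP_0=1.\tag{10}$$

Under any prior on $\ker D$, the Bayes risk of a protocol is $\operatorname{Tr}C_k-\mathcal B$, where
$$\mathcal B=\mathbb E\|\mathbb E[e_k\mid\psi_k,T]\|^2.$$
A bound on $\mathcal B$ that is uniform over protocols is therefore a bound on $G_k$.

We use the prior $w=w^G+\sum_aw^a$, with independent summands. Here $w^G$ is an isotropic Gaussian on $\ker D$ with variance $R^2$. The sum runs over the simple shortest relations involving $k$.

To define $w^a$, label the helpers $1,\dots,m$, let $S$ be the support, and put
$$\alpha_j=a_j^\top C_ja_j,\qquad \rho_j=C_ja_j/\alpha_j\qquad(j\in S).$$
Let $y$ be uniform on $[0,R]^m$, and set $w_j^a=\rho_jy_j$ for helpers and $w_k^a=-\rho_k\sum_jy_j$. The restriction of $\ker D$ to $S$ is the orthogonal complement of the relations supported in $S$. Our vector is orthogonal to $a$, and $a$ is simple. It therefore extends, linearly in $y$, to a vector $w^a\in\ker D$.

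The vector $\Sigma=(\psi-w^a-Car)_S$ is independent of $(y,r)$. Since $\sum_{j\in S}\alpha_j=1$,
$$\psi_j=\Sigma_j+\rho_jx_j,\qquad\psi_k=\Sigma_k-\rho_kV,\tag{11}$$
where
$$x_j=y_j+\alpha_jr,\qquad V=\sum_{j=1}^mx_j-r.\tag{12}$$
In the proofs of this section, $o(1)$ refers to $R\to\infty$ and is uniform over protocols and transcripts.

**Lemma 3.** *Let $S\ni k$, and let $a^{(1)},\dots,a^{(d)}$ be a $C$-orthonormal basis of the relations supported in $S$, with residuals $r^{(b)}$. Then, in $L^2$,*
$$\mathbb E[e_k\mid\psi_S]=\sum_{b=1}^dC_ka_k^{(b)}r^{(b)}+o(1).$$

*Proof.* The residuals are functions of $\psi_S$. The vector $e'=(e-\sum_bCa^{(b)}r^{(b)})_S$ is independent of them and lies in the restriction of $\ker D$ to $S$. Revealing $w-w^G$ and using Jensen's inequality gives
$$\mathbb E\|\mathbb E[e'\mid\psi_S]\|^2\le\mathbb E\|\mathbb E[e'\mid w_S^G+e']\|^2.$$
On that restriction, the covariance of $w^G_S$ is $R^2$ times a fixed nonsingular matrix. So the right side is $O(R^{-2})$. ∎

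The next lemma shows that arbitrary functions on the line act as a mixture of functions on a circle.

**Lemma 4.** *Fix $m\geq1$ and $\eta>0$. The following holds for all sufficiently large $R$, with $x$ and $V$ as in (12).*

*Let $f_j:\mathbb R\to I_j$ be measurable, where the $I_j\subseteq[-1,1]$ are intervals. Then there are a frequency $\omega>0$, a random vector $s$, functions $f_j^s:\mathbb T\to I_j$, a uniform phase $\Phi$ independent of $s$, and a function $V'$ of $(s,\Phi)$, such that*
$$\Big|\mathbb E\Big[r^b\varphi(V)\prod_jf_j(x_j)\Big]-\mathbb E\big[\varphi(V')N_b^s(\Phi)\big]\Big|\le\eta,\qquad|\mathbb E\varphi(V)-\mathbb E\varphi(V')|\le\eta$$
*for $b=0,1$ and all measurable $|\varphi|\le1$. Here $N_b^s$ is given by (3) with $F=f_1^s*\dots*f_m^s$.*

*Proof.* See Section 3 of the supplementary material. ∎

We obtain bounded test functions by truncation. Suppose $|Z|\le|r|$, let $\hat Z$ be a conditional mean of $Z$, and put $\varphi=\hat Z\mathbf 1\{|\hat Z|\le B\}$. Since $\mathbb E\hat Z^4\le3$,
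$$\mathbb E\hat Z^2\le\mathbb E[2Z\varphi-\varphi^2]+3/B^2.\tag{13}$$

### B. One Constraint at Every Privacy Level

**Theorem 1.** *Suppose that Assumptions 1–3 hold and that there is a single relation $a$, involving all $g=m+1$ agents. For every $\epsilon>0$:*

*(a) The optimal gain over one-round protocols is exactly $\gamma_k(a)J_m(\epsilon)$.*

*(b) Over all protocols,*
$$\frac2e\lambda^{2m}\le J_m\le\frac{G_k(\epsilon)}{\gamma_k(a)}\le\min\{1,\,e^\epsilon J_m,\,\bar J_m\}\le C_0\lambda^{2m}.$$

*Proof.* By (6) and Proposition 1, only the converse remains. The transcript depends on $(w,e)$ only through $\psi$. So Lemma 3, (11) and Jensen's inequality give
$$\mathcal B\le\gamma_k(a)\,\mathbb E\hat r^2+o(1),\qquad\hat r=\mathbb E[r\mid\Sigma,V,T].$$
Clearly $\mathbb E\hat r^2\le1$. With $\varphi$ the truncation of $\hat r$, (13) gives
$$\mathbb E\hat r^2\le\frac3{B^2}+\mathbb E\int\mathbb E\Big[(2r\varphi-\varphi^2)\,\ell_k\prod_{j=1}^m\ell_j\,\Big|\,\Sigma\Big]P_0(dt).\tag{14}$$

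Fix $t$ and $\Sigma$. By (11), $\varphi$ and $\ell_k$ are bounded functions of $V$, and each other $\ell_j$ is a function of $x_j$. Apply Lemma 4, after rescaling, with $I_j=[\inf\ell_j,\sup\ell_j]$. The inner expectation in (14) equals
$$\mathbb E\big[\ell_k(V')\big(2\varphi(V')N_1^s(\Phi)-\varphi(V')^2N_0^s(\Phi)\big)\big]+o(1)\ \le\ \mathbb E\Big[\ell_k(V')\frac{N_1^s(\Phi)^2}{N_0^s(\Phi)}\Big]+o(1).$$

By (10), every $f_j^s$ is a positive multiple of a density in $\mathcal Q_\epsilon$. Hence (5) gives
$$\frac{(N_1^s)^2}{N_0^s}\le\bar J_mN_0^s,\qquad\int\frac{(N_1^s)^2}{N_0^s}\le J_m\int N_0^s.$$
Since $\sup\ell_k\le e^\epsilon\inf\ell_k$, the inner expectation is at most
$$J\,\mathbb E[\ell_k(V')N_0^s(\Phi)]+o(1),\qquad J=\min\{\bar J_m,e^\epsilon J_m\}.$$
By Lemma 4 again, this equals $J\,\mathbb E[\ell_k\prod_{j\le m}\ell_j\mid\Sigma]+o(1)$. By (10), its integral against $P_0$ is $J+o(1)$. Letting $R\to\infty$ and then $B\to\infty$ proves (b).

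In a one-round protocol, deleting agent $k$'s own message does not change its posterior. We may then take $\ell_k\equiv1$, and the same argument gives $J=J_m$. This proves (a). ∎

By (9), for each fixed $\epsilon$ the noise $q^*$ with $\omega=1$ is asymptotically optimal among one-round protocols as $g\to\infty$. Interaction can then improve the gain by a factor of at most $2+o(1)$. If all $g$ agents send this message, each of them retains a fraction of at least $(2/e)\lambda^{2m}$ simultaneously.

**Corollary 1.** *In Theorem 1, let $g\to\infty$. The fraction $G_k/\gamma_k(a)$ tends to $0$ if $\epsilon-\frac32\ln g\to-\infty$, and to $1$ if $\epsilon-\frac32\ln g\to+\infty$.*

*Proof.* By (7), $\lambda^{2m}$ tends to $0$ and $1$, respectively. In the second case, (8) gives $\liminf J_m\ge\omega^2/\sinh\omega^2$ for every $\omega>0$. Let $\omega\to0$. ∎

### C. General Networks

**Theorem 2.** *Suppose that Assumptions 1–3 hold, and let $a$ be any shortest relation involving $k$. There is a constant $c$, depending only on $D$ and $C$, such that for all $\epsilon>0$,*
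$$\frac2e\gamma_k(a)\lambda^{2(g_k-1)}\le G_k(\epsilon)\le c\,\lambda^{2(g_k-1)}.$$

*Proof.* The lower bound follows from (6) and (8). Since $G_k\le\operatorname{Tr}C_k$, it suffices to prove the upper bound for $\epsilon\le1$.

For fixed $t$, let $Y=\mathbb E[e_k\prod_{j\ne k}\ell_j\mid\psi_k]$. Bayes' rule and (10) give
$$\mathcal B=\int\mathbb E\Big[\frac{\ell_k\|Y\|^2}{\mathbb E[\prod_{j\ne k}\ell_j\mid\psi_k]}\Big]dP_0\le e^{N\epsilon}\|Y\|_0^2,\tag{15}$$
where $\|Y\|_0^2=\int\mathbb E\|Y\|^2dP_0$. Put $\nu_j=\ell_j-1$, so that $|\nu_j|\le K$. Then
$$Y=\sum_{A\not\ni k}Y_A,\qquad Y_A=\mathbb E\Big[\mathbb E[e_k\mid\psi_{A\cup\{k\}}]\prod_{j\in A}\nu_j\,\Big|\,\psi_k\Big].\tag{16}$$

If $A\cup\{k\}$ supports no relation involving $k$, then $\|Y_A\|_0=o(1)$ by Lemma 3. Otherwise $|A|\ge m$, and $\|Y_A\|_0\le K^{|A|}(\operatorname{Tr}C_k)^{1/2}$. Thus $G_k=O(K^{2m})$, and (7) completes the proof. ∎

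**Theorem 3.** *Suppose that Assumptions 1–3 hold, and that the shortest relations involving $k$ are simple and have pairwise disjoint helper sets. Let $\Gamma_k=\sum_a\gamma_k(a)$, summed over these relations. If $g_k\ge3$, then as $\epsilon\to0$,*
$$G_k(\epsilon)=(1+O(\epsilon))\,\kappa_{g_k-1}\,\Gamma_k\Big(\frac\epsilon\pi\Big)^{2(g_k-1)},$$
*and a one-round protocol attains this value. If $g_k=2$, all limit points of $G_k/(\Gamma_k(\epsilon/\pi)^2)$ lie in $[2/e,\ \pi^2/(4e)]$.*

*Proof.* Assume first that $m\ge2$.

*Converse.* In (16), the sets with $|A|>m$ contribute $O(K^{m+1})$ in norm. All other terms are $o(1)$, except those indexed by the helper sets of shortest relations.

These remaining terms are orthogonal. Indeed, (10) and inclusion–exclusion give $\int\prod_{j\in S}\nu_j\,dP_0=0$ for every nonempty $S$ and all arguments. Write $Y_A^\top Y_{A'}$ using two copies of $(e,\psi)$ that are conditionally independent given $\psi_k$. Since $A$ and $A'$ are disjoint, the identity applies with $S=A\cup A'$.

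Now fix one such $A$, with relation $a$, and fix $t$. The range of $\nu_j$ has length at most $K$. So $\nu_j=c_j+\frac K2f_j$, where $c_j$ is a bounded constant and $|f_j|\le1$. Expand the product. Every term containing some $c_j$ involves a proper subset of $A$, and is $o(1)$ by Lemma 3. The same lemma then gives
$$Y_A=(K/2)^mC_ka_k\,\mathbb E[Z\mid\psi_k]+o(1),\qquad Z=r\prod_{j\in A}f_j.$$

Let $\varphi$ be the truncation of $\mathbb E[Z\mid\Sigma,V]$. Conditionally on $\Sigma$, Lemmas 4 and 2 give
$$\mathbb E[2Z\varphi-\varphi^2]=\mathbb E[2\varphi(V')N_1^s(\Phi)-\varphi(V')^2]+o(1)\le\mathbb E\int(N_1^s)^2+o(1)\le(2/\pi)^{2m}\kappa_m+o(1).$$
By Jensen's inequality and (13), with $B$ arbitrarily large,
$$\limsup_{R\to\infty}\|Y_A\|_0^2\le(K/\pi)^{2m}\kappa_m\gamma_k(a).$$
Summing over $A$ and using (15) proves the upper bound.

*Achievability.* Let $\tau=\tanh(\epsilon/2)$. All helpers use the density $q=1+\tau\operatorname{sgn}\cos\in\mathcal Q_\epsilon$ and the frequency that defines $\kappa_m$. Each helper serves one relation, so the protocol is ε-private. Agent $k$ obtains a phase $\Theta_a$ for each relation and outputs
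$$\hat w_k=\psi_k-\sum_aC_ka_kN_1(\Theta_a).$$

By (4), $\mathbb E[e_kN_1(\Theta_a)]=C_ka_k\int N_1^2=C_ka_k(2\tau/\pi)^{2m}\kappa_m$. The phases $\Theta_a$ have joint density $1+O(\tau^m)$. Also, $N_1=O(\tau^m)$ and $\int N_1=0$. Therefore
$$\mathbb E[N_1(\Theta_a)N_1(\Theta_{a'})]=\mathbf 1\{a=a'\}\int N_1^2+O(\tau^{3m}).$$
The gain is $(2\tau/\pi)^{2m}\kappa_m\Gamma_k+O(\tau^{3m})$ for every $w$.

For $m=1$, use the bound $1/e$ of Lemma 2 in the converse, and $\omega=1$ in the construction. ∎

*Remark 2:* These bounds also describe the Bayesian setting of [1] at large sample size. Fix a prior with a density on $\ker D$, and let $C_j=\bar C_j/n$. The constructions apply because they hold for each $w$.

For the converses, rescale by $\sqrt n$. Convolving the rescaled prior with the prior of Section V-A changes it by a vanishing amount in total variation as $n\to\infty$. By truncation as in (13), the change in $\mathcal B$ also vanishes, uniformly over protocols. Revealing the first summand then leaves a translate of our prior, to which the proofs apply.

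## VI. Examples

### A. Line and Grid Networks

In a line network with constraints between adjacent agents, $g_k=2$. The gain has order $\epsilon^2$ as $\epsilon\to0$.

Next, let the agents be the links of a large toroidal square grid. Each measures its scalar flow with variance $\sigma^2$, and flow is conserved at every node. The shortest relations involving a link are the conservation laws at its two endpoints. Each has three helpers and $\gamma_k=\sigma^2/4$. Theorem 3 gives
$$G_k(\epsilon)\sim\tfrac12\kappa_3\,\sigma^2(\epsilon/\pi)^6.$$

### B. Dense Network

Consider $P\ge3$ unknown potentials $\vartheta_u$. For each pair $u<v$ there is an agent with task $\vartheta_u-\vartheta_v$ and $C_k=1$. The shortest relations are triangles, so for fixed $P$,
$$G_k\sim\tfrac13(P-2)\kappa_2(\epsilon/\pi)^4.$$
This expansion is not uniform in $P$. In a large network, the many longer relations take over.

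**Theorem 4.** *There is an absolute constant $C_1$ such that, in this network, for all $P\geq3$ and $\epsilon\le1$,*
$$\frac1{1+P\epsilon^2}\le1-G_k(\epsilon)\le\frac{C_1}{1+P\epsilon^2}.$$
*A single one-round protocol attains the upper bound for all agents simultaneously.*

*Proof.* See Section 4 of the supplementary material. ∎

Thus almost the whole gain survives once $P\epsilon^2$ is large. This agrees qualitatively with the simulations in [1], where a dense network gave a better trade-off than a line.

## VII. Conclusion

We have characterized the trade-off between cooperation gain and local differential privacy in linear multitask networks. Each additional agent in a constraint costs a factor $\lambda^2$. Adding noise on a circle attains this rate, and no interactive protocol improves it.

The exact high-privacy constant remains open when $g_k=2$ and when the shortest relations overlap or are not simple. We have not optimized $C_0$. Another open problem is how to spend a privacy budget over time when the tasks drift.

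# Supplementary Material

## 1. Proof of Proposition 1

*Lower bound.* Take $q_j=q^*$. Then
$$\mathbb E[r\sin\Theta]=\lambda^m\omega e^{-\omega^2/2},\qquad\mathbb E\sin^2\Theta=\tfrac12(1-e^{-2\omega^2}\lambda^{2m}).$$
The Cauchy–Schwarz inequality gives the first bound in (8). Setting $\omega=1$ gives the second.

*Reduction to Fourier sums.* Let $\Delta$ be the supremum of $\|q_1*\dots*q_m-1\|_\infty$ over $\mathcal Q_\epsilon$. If $\Delta\le1/2$, then $|N_1|\le\Delta$ and $N_0\ge1/2$. So in all cases
$$\min\{1,\bar J_m\}\le4\min\{1,\Delta\}^2.$$
It suffices to show that $\min\{1,\Delta\}\le230\lambda^m$. Put
$$S_n=\sup_{q\in\mathcal Q_\epsilon}\sum_{l\ne0}|\hat q(l)|^n.$$
Hölder's inequality gives $\Delta\le S_m$ for $m\ge2$. Lemma 1 gives $S_m\le\lambda^{m-n}S_n$ for $m\ge n$.

*The case $K\le3\pi$.* Apply Lemma 1 to the two-level density with a half-circle arc. It gives $\lambda\ge K/(\pi+K\pi/2)\ge K/18$. The range of any $q\in\mathcal Q_\epsilon$ has length at most $K$. For $m=1$ this gives $\Delta\le18\lambda$. It also gives $S_2\le K^2/4\le81\lambda^2$, so $\Delta\le81\lambda^m$ for $m\ge2$.

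*The case $K>3\pi$.* We first show that, for integers $n\ge1$,
$$S_{2n}\le2Kn^{-3/2}.\tag{17}$$
Write a nonuniform $q$ as $1-b+b\mu$, where $1-b=\inf q$. The density $\mu$ is bounded by $M=K(1-b)/b$, so $\sum_l|\hat\mu(l)|^2\le M$.

Let $u_l=1-|\hat\mu(l)|^2$ and $E_u=\{l:u_l\le u\}$. Then $|E_{1/2}|\le2M$. For independent $\xi,\xi'\sim\mu$ we have $u_l=2\mathbb E\sin^2(l(\xi-\xi')/2)$, so $\sqrt{u_l}$ is subadditive in $l$.

For $0<u\le1/2$, put $d=\lfloor(2u)^{-1/2}\rfloor$. The $d$-fold sumset of $E_u$ lies in $E_{1/2}$, and it has at least $d(|E_u|-1)+1$ elements. Hence $|E_u|-1\le4M\sqrt{2u}$. Splitting the sum at $E_{1/2}$ gives
$$\sum_{l\ne0}|\hat\mu(l)|^{2n}\le\int_0^\infty ne^{-nu}\,4M\sqrt{2u}\,du+2^{1-n}M\le\frac{7M}{\sqrt n}.$$
Since $\hat q(l)=b\hat\mu(l)$ for $l\ne0$, and $b^{2n-1}(1-b)\le1/(4n)$, this proves (17).

Now let $z=(K/3\pi)^{2/3}>1$ and $n=\lceil z\rceil\le2z$. By (17), $S_{2n}\le6\pi$. From $\beta^3/3\le\pi/K$ we get $\beta^2\le1/z$. Since $-\ln\cos\beta\le0.62\beta^2$ for $\beta\le1$, it follows that $\lambda^{-2n}\le e^{2.48}<12$. If $m\ge2n$, then $\Delta\le72\pi\lambda^m$. If $m<2n$, then $1\le12\lambda^m$. This proves (8).

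*Long constraints.* Fix $\epsilon$. Lemma 1 gives
$$S_m\le2\lambda^m+(\lambda')^{m-2}S_2=(2+o(1))\lambda^m.$$
Now $N_0\ge1-S_m$. By (4) and Hölder's inequality, $\int N_1^2\le S_{2m}/e$ and $N_1^2\le S_m^2/e$. These bounds and (8) give (9). ∎

## 2. Proof of Lemma 2

The case $m=1$ follows from (4) and Parseval's identity. The equality case follows from the Fourier series of the square wave.

Let $m\ge2$. By (4) and Hölder's inequality, we may assume that all the $f_j$ equal one function $f$. Put $H=e\,h\le1$ and $t_l=(\pi|\hat f(l)|/2)^2$. Then $t_l\le1$ and $\sum_{l\ge1}t_l\le\pi^2/8<1.234$. We must show that
$$\Psi(f):=\sum_{l\ge1}H(l\omega)t_l^m\le e\kappa_m/2.$$
Suppose not. Then $\Psi(f)>1$.

*One frequency dominates.* Let $t=t_{l_0}$ be the largest $t_l$, and let $\omega_0=l_0\omega$. From $1<\sum t_l^2\le1.234\,t$ we get $t>0.81$. We also have $1<t^2+(1.234-t)^2$. This convex expression is below $1$ at $0.81$ and at $0.96$. Therefore
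$$t>0.96,\qquad\sum_{l\ne l_0}t_l<0.274.$$
It follows that $H(\omega_0)>1-0.274^2>0.92$. This forces $\omega_0^2>0.6$, and so
$$\sum_{n=3,5,\dots}H(n\omega_0)<0.07.\tag{18}$$

*Distance from a square wave.* Choose $\phi=l_0\theta-\theta_0$ with $\int f\cos\phi=|\hat f(l_0)|$. Let $f^*=\operatorname{sgn}\cos\phi$ and $\delta=f^*-f$. Then $\delta f^*=|\delta|\le2$. Define
$$u=1-\sqrt t=\frac\pi2\int|\delta||\cos\phi|,\qquad d=\frac\pi2\int|\delta|\le\pi.$$
For given $d$, the first integral is smallest when $|\delta|=2$ on the set of measure $d/\pi$ where $|\cos\phi|$ is smallest. Hence
$$u\ge\pi\int_0^{d/\pi}\sin(\pi y/2)\,dy=4\sin^2(d/4)\ge d^2/5.$$

*Comparison with the square wave.* For $f^*$, the quantity $t_l$ equals $n^{-2}$ at $l=nl_0$ with $n$ odd, and is zero elsewhere. We compare three groups of terms.

- At $l_0$, the term of $f$ is smaller than that of $f^*$ by at least $0.92(1-(1-u)^4)\ge3.4u$.
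- If $l$ is not an odd multiple of $l_0$, then $t_l\le d^2\le5u$. These terms total at most $5u\cdot0.274\le1.4u$.
- Let $l=nl_0$ with $n\ge3$ odd. Using $|\cos n\phi|\le n|\cos\phi|$,
$$t_l\le n^{-2}+\frac\pi n\Big|\int\delta\cos n\phi\Big|+d^2\le n^{-2}+7u.$$
On $[0,0.274]$, the function $x^m$ has slope at most $0.55$. By (18), these terms exceed those of $f^*$ by at most $0.07\cdot0.55\cdot7u\le0.3u$ in total.

Thus $\Psi(f)\le\Psi(f^*)-1.7u\le e\kappa_m/2$, a contradiction. ∎

## 3. Proof of Lemma 4

Let $s$ be uniform on $[0,R]^m$ and independent of $(z,r)$, where $z$ is any random vector. For $|\Psi|\le1$, comparing the cube with its translate gives
$$\big|\mathbb E[r^b\Psi(s+z,r)]-\mathbb E[r^b\Psi(s,r)]\big|\le2\,\mathbb E[|r|^b\|z\|_1]/R.\tag{19}$$
In particular, up to an error $O(m/R)$, the first expectation in the lemma equals
$$\Lambda=\mathbb E\Big[r^b\varphi\Big(\sum_js_j-r\Big)\prod_jf_j(s_j)\Big]=R^{-m}\int_{\mathbb R}\tilde\varphi\cdot(f_1^0*\dots*f_m^0).$$
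Here $f_j^0=f_j\mathbf 1_{[0,R]}$, the convolution is on $\mathbb R$, and $\tilde\varphi(u)=\mathbb E[r^b\varphi(u-r)]$ is bounded by $1$. Fix a small $\delta>0$ and put $M=\lceil1/\delta\rceil$. Assume first that $m\ge2$.

*Step 1: choosing a period.* Let $E=\{\xi\in\mathbb R:|\hat f_1^0(\xi)|\ge\delta R\}$, where the hat now denotes the Fourier transform on $\mathbb R$. This transform is $R^2/2$-Lipschitz, and $\int|\hat f_1^0|^2\le2\pi R$. So a maximal $\delta/R$-separated subset of $E$ has at most $8\pi/\delta^3$ points.

By Dirichlet's simultaneous approximation theorem, there is an integer $1\le L\le L_0(\delta)$ with $|e^{\mathrm i\xi L}-1|\le\delta/M$ at all these points. For $R\ge ML_0$, we then have $|e^{\mathrm i\xi L}-1|\le2\delta/M$ on all of $E$.

*Step 2: making one function nearly periodic.* Let
$$\bar f_m(u)=\frac1M\sum_{n=0}^{M-1}f_m(u+nL).$$
This function takes values in $I_m$, and $|\bar f_m(u+L)-\bar f_m(u)|\le2\delta$.

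The same averaging applied to $f_m^0$ multiplies its transform by $\chi(\xi)=M^{-1}\sum_ne^{\mathrm i\xi nL}$. We have $|1-\chi|\le2\delta$ on $E$ and $|1-\chi|\le2$ everywhere. Hence $|\hat f_1^0|\,|1-\chi|\le2\delta R$ on $\mathbb R$.

Apply Plancherel's identity, using $\|f_m^0\|_2\le\sqrt R$ and $|\hat f_j^0|\le R$. The averaging changes $R^{-m}f_1^0*\dots*f_m^0$ by at most $2\delta R^{-1/2}$ in $L^2$. The change is supported in an interval of length at most $(m+1)R$, so its $L^1$ norm is at most $2\delta\sqrt{m+1}$.

The average of $f_m^0$ differs from $\bar f_m\mathbf 1_{[0,R]}$ by at most $2ML$ in $L^1$. Replacing $f_m$ by $\bar f_m$ therefore changes $\Lambda$ by at most $2\delta\sqrt{m+1}+2ML/R$. Put $\bar f_j=f_j$ for $j<m$.

*Step 3: passing to the circle.* Let $z_1,\dots,z_{m-1},U$ be uniform on $[0,L)$, independent of each other and of $(s,r)$. Put
$$z_m=U+r-\sum_{j<m}z_j.$$
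By (19), replacing $s$ by $s+z$ costs $O(mL/R)$. The argument of $\varphi$ becomes $V'=\sum_js_j+U$.

Let $\pi_j^s$ be the $L$-periodic function that agrees with $\bar f_j(s_j+\cdot)$ on $[0,L)$. For $j<m$, $\bar f_j(s_j+z_j)=\pi_j^s(z_j)$. For $j=m$, the two sides differ by at most $2\delta(1+|z_m|/L)$. Using the periodic functions therefore costs $O(m\delta)$.

Set $\omega=2\pi/L$, $f_j^s(\theta)=\pi_j^s(-\theta/\omega)$ and $\Phi=-\omega U$. The average of $\prod_j\pi_j^s(z_j)$ over $z_1,\dots,z_{m-1}$ is $(f_1^s*\dots*f_m^s)(\Phi-\omega r)$. Averaging over $r$ as well, we obtain
$$\Lambda=\mathbb E[\varphi(V')N_b^s(\Phi)]+O(m\delta)+O(mML/R).$$

If $m=1$, skip Steps 1 and 2, and take $\bar f_1=f_1$ and $L=M$. In Step 3, $f_1(s_1+z_1)=\pi_1^s(z_1)$ unless $U+r\notin[0,L)$. Given $r$, that event has probability at most $\delta|r|$. So the same estimate holds.

The comparison of $V$ with $V'$ follows from (19) alone. Choosing $\delta$ small and then $R$ large completes the proof. ∎

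## 4. Proof of Theorem 4

Let $k=(u,v)$.

*Lower bound.* We use a Fisher information argument as in [7]. Fix all potentials except $\vartheta_u$. By (1), the errors $e_j$ remain independent given $T$. The score of $(\psi_k,T)$ for $\vartheta_u$ is therefore
$$e_k+\sum_j\pm\mathbb E[e_j\mid T],$$
where the sum is over the other $P-2$ agents incident to $u$. The summands are uncorrelated, again by conditional independence.

By (10), $|\mathbb E[e_j\mid T]|\le K/2\le\epsilon$. So the Fisher information is at most $1+P\epsilon^2$. The van Trees inequality [21] bounds the Bayes risk below by $1/(1+P\epsilon^2+I)$, where $I$ is the Fisher information of a smooth prior on $\vartheta_u$. Let $I\to0$.

*Upper bound.* Put $z=P\epsilon^2$. If $z$ is below a large absolute constant, use $\psi_k$. Otherwise let $L=z^{1/6}$. Each agent sends $\omega\psi_j+n_j\pmod{2\pi}$ for both $\omega=1$ and $\omega=1/L$. It uses independent noises with the density $q^*$ at level $\epsilon/2$, so the protocol is ε-private.

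Fix one frequency and a set of at least $P/4$ nodes. Let $\lambda_0=\lambda(\epsilon/2)e^{-\omega^2/2}$, which is of order $\epsilon$. Form the Hermitian matrix $W$ with entries $e^{\mathrm i\theta_{u'v'}}$ above the diagonal and $\lambda_0$ on it. Then $\mathbb EW=\lambda_0\zeta\zeta^*$, where $\zeta_{u'}=e^{\mathrm i\omega\vartheta_{u'}}$. The entries above the diagonal are independent and bounded, so $\mathbb E\|W-\mathbb EW\|^2=O(P)$ in operator norm [22, Sec. 4.4].

Let $\hat W$ be the rank-one part of $W$ for its largest eigenvalue, with the eigenvector drawn uniformly in case of ties. Weyl's inequality gives $\|\hat W-\mathbb EW\|\le2\|W-\mathbb EW\|$. This difference has rank at most two, so its expected squared Frobenius norm is $O(P)$.

After conjugation by $\operatorname{diag}(\zeta)$, the law of $W$ is invariant under permutations of the nodes. Each off-diagonal entry of $\hat W$ therefore has mean-square error $O(1/P)$. Its argument estimates $\omega(\vartheta_{u'}-\vartheta_{v'})$ modulo $2\pi$ with mean-square error $O(1/z)$.

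With $\omega=1$ and all nodes, agent $k$ obtains $w_k+\eta_0$ modulo $2\pi$, where $\mathbb E\eta_0^2=O(1/z)$.

Next, split the other nodes into three nearly equal groups, and pick a node $o$ in each. At frequency $1/L$, estimate $\vartheta_u-\vartheta_o$ from the group together with $u$, and $\vartheta_o-\vartheta_v$ from the group together with $v$. The sums give $w_k+\eta_b$ modulo $2\pi L$ for $b=1,2,3$, with $\mathbb E\eta_b^2=O(L^2/z)$. These three errors are independent, because they use disjoint sets of agents.

Lift each of the three coarse estimates to its representative nearest $\psi_k$, and take the median. Output the representative of the fine estimate nearest that median.

Suppose that $|e_k|\le L$ and that at least two of $|\eta_1|,|\eta_2|,|\eta_3|$ are at most $1$. Then the median is within $1$ of $w_k$. The final error is $\eta_0$ if $|\eta_0|\le2$, and is at most $1+\pi$ otherwise. In both cases it is at most $3|\eta_0|$ in absolute value.

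In every case the error is at most $|e_k|+2\pi L$. By Chebyshev's inequality and independence, the MSD is at most
$$9\,\mathbb E\eta_0^2+O\big(L^2(L^2/z)^2\big)+\mathbb E\big[(|e_k|+2\pi L)^2\mathbf 1\{|e_k|>L\}\big]=O(1/z).\qquad∎$$
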